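# A SHORT PROOF OF THE TRACKING THEOREM FOR TWO-PARTICLE CONSENSUS-BASED OPTIMIZATION WITH REPULSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the tracking theorem of Bae, Ha, Kang, Min and Yoo for consensus-based optimization with repulsion (R-CBO). The theorem concerns two noiseless particles on a line, with equal drift and repulsion rates and a strictly convex objective satisfying a uniform gap condition. It states that a continuous optimum of sufficiently small asymptotic speed is enclosed by the particles at some finite time, and that under a corresponding Lipschitz bound an enclosed optimum stays enclosed. We derive all three assertions of the theorem from one inequality, obtained by minimizing a particle's position minus a linear function of time. In the same setting, the argument also gives an explicit trapping time and the best constant in the speed condition.

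*Key words and phrases.* Consensus based optimization; online optimization; repulsion.

## 1. Introduction

Consensus-based optimization (CBO) is a derivative-free method in which particles drift toward a weighted average of their positions [7]. We refer to [3, 4] for its convergence theory. Consensus becomes a drawback when the objective changes in time, since a collapsed ensemble no longer moves. An average drift was proposed for such problems in [2], and repelling forces were used to improve exploration in [5].

Bae, Ha, Kang, Min and Yoo [1] introduced the R-CBO model, in which repulsion can balance attraction exactly. Their main result [1, Theorem 2.1], restated as Theorem 2.1 below, treats two noiseless particles on a line with balanced rates. For a strictly convex objective with a uniform gap and a slowly moving optimum, it asserts that the optimum enters the interval between the particles, cannot leave it, and is eventually trapped in it.

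The proof in [1], the only earlier one that we know of, argues separately for each assertion. For entrance, it distinguishes whether the two objective values ever coincide, and then whether an auxiliary set of times is bounded. For invariance, it derives a contradiction on a short window before a first exit time. Trapping is obtained by restarting the system and combining the two.

In this paper, we replace these arguments by one observation. The right particle $x_2$ moves faster than a fixed speed $v$ whenever it is not ahead of the optimum. Hence, where $x_2(r)-vr$ attains its minimum over a time interval, either the interval has just begun or the particle is ahead. From that moment to the end of the interval, its average velocity is at least $v$. The three assertions follow directly, with no exit times, local windows, restarts or integration of the equation.

The reduction to a rigid pair and the velocity bound come from [1, (2.5), (2.14), (2.15)], and we prove them again here. Subtracting a linear function and examining an extremum is the classical device behind the mean value theorem and Darboux's theorem [8, Chapter 5]. The resulting inequality resembles the Reich–Skorokhod formula for a queue served at a guaranteed rate (see [6]), and the velocity bound is a reaching condition in the sense of sliding mode control [9]. Our contribution is to use this device to prove the whole theorem at once.

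The remaining sections are arranged as follows. Section 2 contains the model, the theorem and its complete proof. Section 3, which is not needed for that proof, discusses regularity and the sharpness of the speed condition.

**Notation.** All arguments are pathwise, so we fix a sample $\omega\in\Omega$ and suppress it. The symbols $\omega_1,\omega_2$ denote weights.

## 2. Two-particle CBO with repulsion

Let $L:[0,\infty)\times\mathbb R\times\Omega\to\mathbb R$ be an objective function, let $x^*(t)$ minimize $L(t,\cdot)$, and let $\lambda,\beta>0$. For two noiseless particles whose drift and repulsion rates both equal $\lambda$, the R-CBO model reads

$$
\begin{cases}
\dot x_1=\lambda(\omega_1x_1+\omega_2x_2-x_1)-\lambda\omega_1(x_2-x_1),\\[2pt]
\dot x_2=\lambda(\omega_1x_1+\omega_2x_2-x_2)-\lambda\omega_2(x_1-x_2),\qquad \forall\,t>0,\\[4pt]
\omega_i:=\dfrac{e^{-\beta L(t,x_i)}}{e^{-\beta L(t,x_1)}+e^{-\beta L(t,x_2)}},\qquad i=1,2.
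\end{cases}\tag{2.1}
$$

A global solution is continuous on $[0,\infty)$ and satisfies (2.1) at every $t>0$. The framework of [1] consists of the following conditions, the first two of which are assumed there almost surely.

- $(\mathcal F1)$: The path $x^*$ is continuous, and $x_2(0)-x_1(0)=d_0>0$.

- $(\mathcal F2)$: Each $L(t,\cdot)$ is strictly convex, and there are constants $m>0$ and $d\in(0,d_0)$ such that, for all $t\ge0$,
$$|L(t,x)-L(t,x\pm d_0)|\ge md_0\quad\text{whenever}\quad |x-x^*(t)|\ge d.$$

- $(\mathcal F3)$: The constant $R$ satisfies
$$0<R<v:=\frac{\beta md_0^2\lambda}{2+\beta md_0}.$$

**Theorem 2.1** ([1]). *Let $(x_1,x_2)$ be a global solution to (2.1), along a sample for which $(\mathcal F1)$–$(\mathcal F3)$ hold.*

1. *If $x^*(0)\notin(x_1(0),x_2(0))$ and $\limsup_{t\to\infty}|x^*(t)|/t<R$, then there is a finite time $t_e>0$ such that*
$$x_1(t_e)<x^*(t_e)<x_2(t_e).$$

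2. *If $x^*(0)\in(x_1(0),x_2(0))$ and $|x^*(t)-x^*(s)|<R(t-s)$ for all $t>s\ge0$, then*
$$x^*(t)\in(x_1(t),x_2(t)),\quad\forall\,t\ge0.$$

3. *If, for some $t_0\ge0$, we have $|x^*(t)-x^*(s)|<R(t-s)$ for all $t>s\ge t_0$, then there is a finite time $t_e\ge t_0$ such that*
$$x^*(t)\in(x_1(t),x_2(t)),\quad\forall\,t\ge t_e.$$

We introduce the two margins

$$g_1:=x^*-x_1,\qquad g_2:=x_2-x^*.$$

The optimum lies in $(x_1,x_2)$ exactly when both are positive.

**Lemma 2.2.** *In the setting of Theorem 2.1, we have $g_1+g_2\equiv d_0$. Moreover, for $i\in\{1,2\}$ and $0\le a\le t$, there is $s\in[a,t]$, with $s=a$ or $g_i(s)>0$, such that*

$$g_i(t)\ge g_i(s)+v(t-s)-|x^*(t)-x^*(s)|.\tag{2.2}$$

*Proof.* Since $\omega_1+\omega_2=1$, both velocities in (2.1) equal $\lambda(1-2\omega_1)(x_2-x_1)$. Thus $g_1+g_2=x_2-x_1\equiv d_0$, and

$$\dot x_1=\dot x_2=\lambda d_0\Big(1-\frac{2}{1+e^{\beta\Delta}}\Big),\qquad \Delta:=L(t,x_1)-L(t,x_2).\tag{2.3}$$

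The reflection $(x_1,x_2,x^*,L(t,x))\mapsto(-x_2,-x_1,-x^*,L(t,-x))$ preserves the system and the framework and exchanges the margins, so we may take $i=2$.

At a time when $g_2\le0$, we have $x_1<x_2\le x^*$, so convexity gives $\Delta\ge0$. Condition $(\mathcal F2)$ at $x=x_1\le x^*-d_0$ improves this to $\Delta\ge md_0$. Then $e^{\beta\Delta}>1+\beta md_0$, and (2.3) shows that at every positive time

$$g_2\le0\quad\Longrightarrow\quad\dot x_2>v.\tag{2.4}$$

Now let $s$ minimize $r\mapsto x_2(r)-vr$ over $[a,t]$. Then $x_2(t)-x_2(s)\ge v(t-s)$, which gives (2.2). If $s>a$, the left derivative at the minimum is nonpositive. This means $\dot x_2(s)\le v$, and so $g_2(s)>0$ by (2.4). □

*Proof of Theorem 2.1.* (1) Fix $i$. Since $R<v$, we can choose $t>0$ with

$$g_i(0)+vt-|x^*(t)-x^*(0)|>0.$$

Lemma 2.2 with $a=0$ gives $g_i(t)>0$ if $s=0$, and $g_i(s)>0$ if $s>0$. Hence the open sets $\{g_1>0\}$ and $\{g_2>0\}$ in $(0,\infty)$ are both nonempty. They cover this interval because $g_1+g_2=d_0>0$. By connectedness, they have a common point $t_e$.

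(2) and (3). Set $t_0=0$ in (2). For $t\ge t_0$, Lemma 2.2 with $a=t_0$ and the Lipschitz bound give

$$g_i(t)\ge g_i(s)+(v-R)(t-s),\qquad\text{where}\quad s=t_0\quad\text{or}\quad g_i(s)>0.$$

In either case,

$$g_i(t)>0\quad\text{as soon as}\quad g_i(t_0)+(v-R)(t-t_0)>0.\tag{2.5}$$

For both $i$, the last condition holds for all $t\ge0$ in (2), and for all large $t$ in (3). □

The same proof allows a larger speed and bounds the trapping time.

**Corollary 2.3.** *Under $(\mathcal F1)$ and $(\mathcal F2)$, Theorem 2.1 remains valid when $(\mathcal F3)$ is relaxed to*

$$0<R<V:=\lambda d_0\tanh\frac{\beta md_0}{2}.$$

*In assertion (3), one may take any*

$$t_e>t_0+\frac{\operatorname{dist}\big(x^*(t_0),[x_1(t_0),x_2(t_0)]\big)}{V-R}.$$

*Proof.* The velocity in (2.3) equals $\lambda d_0\tanh(\beta\Delta/2)$, so (2.4) holds with any $v\in(R,V)$. The rest of the proof uses only (2.4) and $R<v$. Each $-g_i(t_0)$ is at most the displayed distance, so the bound on $t_e$ follows from (2.5) with $v$ close to $V$. □

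## 3. Regularity and sharpness

### 3.1. Absolutely continuous solutions

Theorem 2.1 also holds for locally absolutely continuous solutions satisfying (2.1) almost everywhere. Only the last step of Lemma 2.2, that $s>a$ implies $g_2(s)>0$, needs a different justification.

For each time $r$, the function $x\mapsto L(r,x)-L(r,x+d_0)$ is continuous. It has modulus at least $md_0$ on $(-\infty,x^*(r)-d]$ and is nonnegative at $x^*(r)-d_0$. It is therefore at least $md_0$ on this whole half-line. If $g_2(s)\le0$, then $x_1<x^*-d$ near $s$ by continuity, so $\dot x_2>v$ almost everywhere near $s$. Thus $x_2(r)-vr$ is strictly increasing near $s$, which is impossible at a minimum point $s>a$.

### 3.2. Discontinuous optimal paths

For solutions satisfying (2.1) at every $t>0$, Theorem 2.1 holds even on samples where $x^*$ is discontinuous. Continuity was used only in the connectedness step of (1), which can be replaced as follows.

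By (2.4) and its reflection, $\dot x_2\le0$ implies $g_2>0$, and $\dot x_1\ge0$ implies $g_1>0$. If the common velocity vanishes at some positive time, both margins are positive there. Otherwise it has constant sign, since derivatives have the intermediate value property [8, Theorem 5.12]. One margin is then positive on all of $(0,\infty)$, and we have already shown that the other is positive at some point of this interval.

### 3.3. Sharpness of the speed condition

For every $R>V$, all three assertions can fail under $(\mathcal F1)$ and $(\mathcal F2)$. Choose $M>m$ and $c$ with $\lambda d_0\tanh(\beta Md_0/2)<c<R$. For small $\varepsilon>0$, set

$$x^*(t)=x^*(0)+ct,\qquad L(t,x)=M\sqrt{\varepsilon^2+(x-x^*(t))^2},\qquad d=d_0-\varepsilon.$$

If $|y|\ge d$, then $\big||y|-|y\pm d_0|\big|\ge d_0-2\varepsilon$. Also, $0\le\sqrt{\varepsilon^2+y^2}-|y|\le\varepsilon$ for all $y$. Hence $(\mathcal F2)$ holds once $M(d_0-3\varepsilon)\ge md_0$.

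Since $L$ is smooth and $M$-Lipschitz in $x$, equation (2.3) has a global solution, and

$$\dot x_2\le\lambda d_0\tanh\frac{\beta Md_0}{2}<c.$$

Thus $g_2$ decreases to $-\infty$. Taking $x^*(0)>x_2(0)$ violates (1), and taking $x^*(0)\in(x_1(0),x_2(0))$ violates (2) and (3). So the constant $V$ in Corollary 2.3 cannot be increased.
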